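# FROM FEEDBACK MASKING TO COST-NEUTRAL EXPLORATION IN WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Action effects that a controller leaves unidentified are usually learned by adding noise to its actions. The noise costs energy and moves the state away from the encoder's training distribution. We ask which effects can be learned while the state distribution and the action distribution both stay as they were. For linear Gaussian latent dynamics, we determine every excitation attainable in this way. Full coverage is impossible exactly when the controller minimizes a nontrivial separable quadratic cost. For regular plants, this is a test on the real eigenvectors of the loop gain. When feedback masks the coverage gap, one excited action direction generically suffices to cover all the others. The required policy depends on the missing effects, but it can be learned along one trajectory. Our procedure has squared error of order $1/n$, with a constant arbitrarily close to the local minimax value, while its expected cumulative excess cost stays bounded for every separable quadratic cost. Additive probes need excess cost of order $n$ for this accuracy. On plants that fail the test, so does every procedure for some such cost.

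## 1 INTRODUCTION

A world model learns the effect of an action from action variation that the state does not explain (Zhang et al., 2026). When this variation spans only $r$ of $p$ action directions, Anonymous (2026) characterize the affine fiber of compatible dynamics and remove it by adding probes in the other $p-r$ directions. Their minimax error is inversely proportional to the added energy. Because the probes also shift the state distribution, their guarantees for the encoder weaken as this energy grows.

The same paper shows that feedback can mask missing coverage, so that a controller with unexcited directions has a nonsingular action distribution. We ask whether masking can be run in reverse. **Can a policy have full coverage while visiting the same states and using the same actions as the controller, with the same frequencies?** We call a policy with these two marginals *neutral*. It changes only which action is paired with which state. It therefore preserves the mean of every separable cost $c_1(z)+c_2(u)$, including tracking error, control effort and saturation frequency.

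The dynamics restrict the pairing, since it must reproduce the state distribution at the next step. Each scalar readout of the next state has a part due to the current state and a part due to the action. Neutrality fixes the variances of the two parts and of their sum, and hence their correlation. Exploration can use only the variance of the action part that the state part leaves unexplained. We show that these scalar restrictions, together with the total action covariance, are the only ones.

The paper makes three contributions.

1. **Characterizing neutral excitation.** We give a necessary and sufficient condition for an excitation to be attainable by a neutral policy, allowing nonlinear and history-dependent policies. It yields exact formulas for the best coverage and for the action subspace that can be explored.
2. **Locating the obstruction.** Full neutral coverage fails exactly when the controller is optimal for a nontrivial separable quadratic cost. Under generic conditions that can be checked from behavior data, it succeeds for almost every member of the fiber.
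3. **Learning at bounded total cost.** Without knowing the missing effects, we estimate them at the parametric rate with bounded cumulative change in the state and action covariances. Lower bounds match the constant and show that the change cannot be zero.

## 2 RELATED WORK AND MOTIVATION

### 2.1 Related Work

**State and action-effect identification.** Klindt et al. (2026) show that Gaussian latents permit linear state recovery and, within their class of worlds, are necessary for it. Zhang et al. (2026) treat controlled dynamics and relate counterfactual error to the weakest conditional action variance. Li et al. (2026) show empirically that adding noise to expert actions improves planning. Our starting point is Anonymous (2026), whose model, fiber and regression benchmark we adopt. The exploration designed in the last two papers is additive.

**Covariance assignment and experiment design.** Covariance control describes the gains that produce a given state covariance, including a skew-symmetric freedom like the one below (Hotz & Skelton, 1987; Chen et al., 2016). Closed-loop experiment design optimizes feedback and excitation jointly under power constraints, often by semidefinite programming (Ng et al., 1977; Hjalmarsson & Jansson, 2008). A sufficiently complex controller can give identification without external excitation (Bombois et al., 2006; Bazanella et al., 2010), and adaptive input design can approach the accuracy of an oracle design (Wagenmaker & Jamieson, 2020). Our design problem is also a semidefinite program. We solve its feasibility problem explicitly when both marginals are fixed, and bound the total constraint violation during learning.

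**Optimality and the price of exploration.** Optimal controllers can be uninformative, which forces regret of order $\sqrt n$ in adaptive control (Simchowitz & Foster, 2020; Ziemann & Sandberg, 2021). Gradina (2026) obtains sharp constants in a related scalar model. Our baseline is the given controller, which need not be optimal. Real eigenvectors of the loop gain occur in inverse optimal control (Jameson & Kreindler, 1973). Our test and coverage formula are analogues, on the real line, of the controllability test of Hautus (1969) and the distance formula of Eising (1984). The algebraic input is a classical theorem on biquadratic forms (Terpstra, 1939; Calderón, 1973).

### 2.2 From a Probe Budget to Invariance

For one known cost, new probes can often be paid for by reducing existing action noise. That exchange generally alters other costs and the state distribution. A world model may serve objectives that are unknown during collection, and its encoder is often retrained on old and new data together. We therefore require both marginals to be invariant. Section 4 shows that, for Gaussian exploration, invariance of the state marginal is exactly what such retraining needs.

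## 3 SETTING AND EXPLORATION TARGET

The behavior law is

$$Z\sim\mathcal N(0,I_d),\qquad U=KZ+E,\qquad Z^+=AZ+BU+\Xi\sim\mathcal N(0,I_d).$$

Here $Z$, $E\sim\mathcal N(0,\Sigma)$ and $\Xi\sim\mathcal N(0,Q_\xi)$ are independent, and $Q_\xi\succ0$. The excited subspace $S=\operatorname{range}\Sigma\subset\mathbb R^p$ has dimension $0\le r<p$. Let $q=p-r$, and let the columns of $V\in\mathbb R^{p\times q}$ be an orthonormal basis of $S^\perp$. With $P_S$ the orthogonal projector onto $S$, write

$$\Sigma_U=KK^\top+\Sigma,\quad R=I_d-Q_\xi,\quad \nu=\operatorname{tr}Q_\xi,\quad M=A+BK,\quad B_S=BP_S .$$

Behavior data determine all of these. They leave open the missing effect $T=BV$, which indexes the fiber

$$B_T=B_S+TV^\top,\qquad A_T=M-B_TK,\qquad T\in\mathbb R^{d\times q}.$$

An exploration policy may replace the controller's action. It may be randomized, nonlinear and history dependent, and the next process noise is independent of its past. A stationary policy is **neutral** if $Z\sim\mathcal N(0,I_d)$ and $U\sim\mathcal N(0,\Sigma_U)$ under it. Its gain and **excitation** are

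$$K'=\mathbb E[UZ^\top],\qquad \Sigma'=\operatorname{Cov}(U-K'Z).$$

Its data identify the affine pair $(A,B)$ exactly when $\Sigma'\succ0$. A matrix $\Omega\succeq0$ is **attainable** if some neutral policy has $\Sigma'\succeq\Omega$.

For the given behavior policy, we call the plant **free** if some $\Omega\succ0$ is attainable. It is **regular** if $A$ is invertible and $\operatorname{rank}B=\min(d,p)$. Its loop gain is then

$$G=KA^{-1}B\in\mathbb R^{p\times p}.$$

Throughout, $W=U-KZ$ is the deviation from the behavior feedback, $\|\cdot\|$ is the operator norm, and $|\cdot|$ is the Euclidean or Frobenius norm.

## 4 STATE RECOVERY FROM POOLED DATA

Observations are $X=g(Z)$, where $g$ has a measurable left inverse. An encoder $h$ with values in $\mathbb R^d$ is centered and whitened under the training law. Training minimizes $\mathcal L(h,F)=\mathbb E|h(X^+)-F(h(X),U)|^2$ over measurable encoders and a predictor class containing the affine maps. In this section only, assume the margin condition $\gamma_{\rm rep}=\lambda_{\min}(R)-\lambda_{\max}(R)^2>0$.

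**Proposition 1** (Pooled retraining)**.** *Train on a mixture, with positive weights, of the behavior law and the stationary law of an exploration policy.*

1. *If the exploration state law is $\mathcal N(0,I_d)$, the minimum loss is $\nu$. Loss at most $\nu+\varepsilon$ implies $\mathbb E|h(X)-QZ|^2\le2\varepsilon/\gamma_{\rm rep}$ for some orthogonal $Q$.*
2. *If it is $\mathcal N(0,P)$ with $P\ne I_d$, no global minimizer has $h\circ g$ affine.*

Independent additive Gaussian probes with any nonzero effect on the state fall under the second case, however small their energy. Neutral policies fall under the first, with the original margin.

## 5 NEUTRAL EXCITATION AND ITS OBSTRUCTION

Put $\Delta=K'-K$. Once both marginals are fixed, $\operatorname{Cov}(AZ+BU)$ equals $R$ exactly when $\Delta$ belongs to

$$\mathcal K=\{\Delta:\ B\Delta A^\top+A\Delta^\top B^\top=0\}.$$

Expanding the second moments of a neutral policy gives

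$$\mathbb EWW^\top=\Gamma_\Delta:=\Sigma-K\Delta^\top-\Delta K^\top,\qquad \Sigma'=\Sigma_\Delta:=\Gamma_\Delta-\Delta\Delta^\top.\tag{1}$$

Conversely, every $\Delta\in\mathcal K$ with $\Sigma_\Delta\succeq0$ gives the neutral policy

$$U=(K+\Delta)Z+E',\qquad E'\sim\mathcal N(0,\Sigma_\Delta).\tag{2}$$

Its closed loop is a contraction, because $(M+B\Delta)(M+B\Delta)^\top\preceq R\prec I_d$. The next theorem eliminates $\Delta$.

**Theorem 2** (The attainable excitations)**.** *For any plant, $\Omega\succeq0$ is attainable if and only if*

$$\boxed{\ \Omega\preceq\Sigma_U\quad\text{and}\quad w^\top B\Omega B^\top w\le\operatorname{Var}\big(w^\top BU\mid w^\top AZ\big)\ \text{ for all }w\in\mathbb R^d,\ }\tag{3}$$

*where the conditional variance is computed under the behavior law.*

The behavior excitation is the variance left after conditioning on the whole state. Condition (3) conditions on one scalar at a time. The difference is feedback variation that can be converted into independent variation. The proof is in Appendix B.

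When $B$ is injective, the condition can be written in action coordinates. Let $\mathcal E_{\rm nr}(G)$ be the real invariant subspace of $G$ belonging to its nonreal eigenvalues. Set $L=A^{-1}B$ and

$$\Pi(s)=\Sigma+(G-sI)(L^\top L)^{-1}(G-sI)^\top,\qquad S^\star=S+GS+\dots+G^{p-1}S+\mathcal E_{\rm nr}(G).$$

For $\Lambda\succeq0$, let $\ell(\Lambda,e)$ equal $e^\top\Lambda^\dagger e$ if $e\in\operatorname{range}\Lambda$, and $+\infty$ otherwise.

**Theorem 3** (Best coverage and the explorable subspace)**.** *Let $A$ be invertible and $B$ injective.*

1. *A matrix $\Omega\succeq0$ is attainable exactly when $\Omega\preceq\Pi(s)$ for every real $s$. Over neutral policies,*
$$\max\lambda_{\min}(\Sigma')=\min_{s\in\mathbb R}\lambda_{\min}\Pi(s),\qquad \min\ell(\Sigma',e)=\sup_{s\in\mathbb R}\ell(\Pi(s),e).\tag{4}$$
2. *Every neutral policy has $W\in S^\star$ almost surely, and some policy (2) has $\operatorname{range}\Sigma'=S^\star$.*

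Neutral exploration thus reduces the fiber dimension from $d(p-r)$ to $d(p-\dim S^\star)$. The second formula in (4) gives the smallest possible value of the action term in the counterfactual modulus of Anonymous (2026, Theorem 4). We next describe when full coverage fails, for all $d$ and $p$.

**Theorem 4** (Optimality is the only obstruction)**.** *For any plant, the following are equivalent.*

1. *The plant is not free.*
2. *There are symmetric matrices $C_Z,C_U$, possibly indefinite, such that the cost $\mathbb E[Z^\top C_ZZ+U^\top C_UU]$ is nonconstant over stationary policies with finite second moments and is minimized by the behavior policy.*

*For a regular plant, both are equivalent to the following.*

3. *Some nonzero $v\in S^\perp$ satisfies $G^\top v=sv$ with $s$ real.*

The behavior policy in part 2 includes its noise, so an optimal gain with dither in one direction can still give a free plant. The test in part 3 involves the unknown effect $T$. Behavior data nevertheless decide it in typical cases.

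**Corollary 5** (Freedom across the fiber)**.** *Suppose $M$ is invertible and the fiber has a regular member. Put $F_\perp=V^\top KM^{-1}$.*

1. *If $\Sigma_U$ is singular, no member is free.*
2. *If $\Sigma_U\succ0$ and $F_\perp B_S\ne0$, Lebesgue-almost every member is regular and free.*
3. *If $\Sigma_U\succ0$ and $F_\perp B_S=0$, a regular member is free exactly when $F_\perp T$ has no real eigenvalue. This never holds for odd $q$, and holds on a nonempty open set for even $q$.*

The condition $\Sigma_U\succ0$ is feedback masking. Given masking, a single nonzero entry of the identified matrix $F_\perp B_S$ suffices, whatever the number of missing directions. Both results are proved in Appendix C.

## 6 ADAPTIVE EXPLORATION AND ACTION EFFECT ESTIMATION

Policy (2) depends on $T$ through $\mathcal K=\mathcal K_T$, so it must be learned while it is used. As in the regression benchmark of Anonymous (2026), the learner has exact latent coordinates and knows $K,\Sigma,M,B_S$. It controls one trajectory from $Z_0\sim\mathcal N(0,I_d)$, without resets, and observes

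$$y_t:=Z_{t+1}-MZ_t-B_SW_t=Tx_t+\xi_t,\qquad x_t=V^\top W_t .$$

Define the cumulative deviation

$$\mathcal D_n(T)=\max_{m\le n}\Big\{\Big|\sum_{t=1}^{m}(\mathbb E_TZ_tZ_t^\top-I_d)\Big|+\Big|\sum_{t=0}^{m-1}(\mathbb E_TU_tU_t^\top-\Sigma_U)\Big|\Big\}.$$

This is the largest expected cumulative excess, up to time $n$, of any separable quadratic cost with $|C_Z|,|C_U|\le1$. Let $\mathcal T$ be the set of regular free members of the fiber. Set

$$f(\Delta)=\nu\operatorname{tr}\big[(V^\top\Gamma_\Delta V)^{-1}\big],\qquad \mathfrak c(T)=\inf\{f(\Delta):\Delta\in\mathcal K_T,\ \Sigma_\Delta\succeq0\},$$

with $f=+\infty$ when the matrix is singular. The constant $\mathfrak c(T)$ is finite on $\mathcal T$.

**Theorem 6** (Parametric accuracy at bounded total cost)**.** *For every $\eta>0$, there are a policy and estimators $\widehat T_n$, not depending on $T$, for which the following hold uniformly on compact subsets of the open set $\mathcal T$.*

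1. $\sup_n\mathcal D_n(T)<\infty$.
2. $\limsup_n n\,\mathbb E_T|\widehat T_n-T|^2\le\mathfrak c(T)+\eta$.
3. *Uniformly over measurable $|c_1|,|c_2|\le1$, the sum $\sum_{t<n}\mathbb E_T[c_1(Z_t)+c_2(U_t)]$ is within $O(\log n)$ of its behavior value.*

The policy works in epochs of doubling length. In each epoch it corrects the second moments accumulated so far toward those of the currently estimated neutral policy. The pilot estimate of $T$ is exactly unbiased, so the first-order error has mean zero. The correction prevents second-order errors from accumulating across epochs (Appendix D).

**Theorem 7** (Lower bounds)**.** *The following hold for every adaptive policy and estimator.*

1. *If $\sup_{T'\in\mathcal O}\mathcal D_n(T')=o(n)$ on a neighborhood $\mathcal O$ of $T$, then*
$$\liminf_n\ n\sup_{T'\in\mathcal O}\mathbb E_{T'}|\widehat T_n-T'|^2\ge\mathfrak c(T).$$
2. *If $T$ is not free, then for a constant $c>0$ depending only on the system,*
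$$\sup_{|T'-T|\le1}\mathbb E_{T'}|\widehat T_n-T'|^2\ge\frac{c}{1+\mathcal D_n(T)} .$$
3. *If $\mathcal D_n$ vanishes on a nonempty open set for every $n$, then $x_t=0$ almost surely for every $t$.*

Additive probes of total energy $\mathcal E$ raise $\sum_t\mathbb E|U_t|^2$ by $\mathcal E$ under resets, and have minimax risk at least $\nu q^2/\mathcal E$ (Anonymous, 2026, Theorem 30 and Proposition 31). Part 2 extends this inverse law to all policies on plants that are not free. Theorem 6 removes it on regular free plants. There the energy of $x_t$ still grows linearly, but it replaces action variation that the controller was already using.

## 7 EXAMPLES

Both examples have $A=B=I_p$, so $G=K$ and $\mathcal K$ consists of the skew-symmetric matrices. Parameters are chosen so that $R\prec I_p$.

### 7.1 One Excited Direction

Let $K=-\operatorname{diag}(g_1,\dots,g_p)$ with $|g_i-g_j|\ge\kappa>0$ for $i\ne j$, and let $\Sigma=\sigma^2\mathbf 1\mathbf 1^\top$. All actuators share one dither signal, so $p-1$ directions are missing. Take $\Delta_{ij}=\sigma^2/(g_i-g_j)$ for $i\neq j$ and $\Delta_{ii}=0$. Then (1) gives $\Gamma_\Delta=\sigma^2I_p$. Hilbert's inequality for $\kappa$-separated points bounds the norm of the matrix with off-diagonal entries $1/(g_i-g_j)$ by $\pi/\kappa$ (Montgomery & Vaughan, 1974). Hence

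$$\Sigma_\Delta\succeq\sigma^2\big(1-\pi^2\sigma^2/\kappa^2\big)I_p .$$

Taking $s=-g_i$ in Theorem 3 shows that every neutral policy has $\Sigma'_{ii}\le\sigma^2$. Dither with $\sigma\ll\kappa$ is therefore spread over all directions with almost no loss. If the gains are all equal, then $S^\star=S$ and no new direction can be explored.

For $g=(0.3,0.5)$ and $\sigma=0.1$, the policy is

$$K'=\begin{pmatrix}-0.3&-0.05\\0.05&-0.5\end{pmatrix},\qquad \Sigma'=0.0075\,I_2 .$$

Both it and the behavior policy have $\Sigma_U=\left(\begin{smallmatrix}0.10&0.01\\0.01&0.26\end{smallmatrix}\right)$ and $R=\left(\begin{smallmatrix}0.50&0.01\\0.01&0.26\end{smallmatrix}\right)$. The margin $\gamma_{\rm rep}$ is positive.

### 7.2 A Deterministic Controller

Let $\Sigma=0$ and $K=\left(\begin{smallmatrix}-a&\omega\\-\omega&-a\end{smallmatrix}\right)$ with $\omega\ne0$. The loop gain has no real eigenvalue. The policy with $K'=-aI_2$ and $\Sigma'=\omega^2I_2$ is neutral, and replaces the rotational feedback by noise. It is optimal because $\Pi(-a)=\omega^2I_2$.

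## 8 CONCLUSION

Feedback that hides a coverage gap generically supplies enough action variation to fill it, provided one direction is already excited. The attainable excitation is determined by scalar conditional variances, and the only obstruction to full coverage is optimality of the controller. On regular free plants, missing effects can be learned at the parametric rate with bounded expected excess in every separable quadratic cost.

The adaptive guarantee assumes exact latent coordinates and known behavior invariants. We have not analyzed an imperfect encoder inside the loop, and we do not know whether the logarithm in Theorem 6(3) is necessary.

## A POOLED RETRAINING

We use Lemma 9 of Anonymous (2026) in the following form. Let $Y=C+\Xi$, with $C\sim\mathcal N(0,R)$ independent of $\Xi$ and $\gamma_{\rm rep}>0$. If $\phi(Y)$ is centered with covariance $I_d$, then

$$\operatorname{tr}R-\mathbb E\big|\mathbb E[\phi(Y)\mid C]\big|^2\ge\tfrac12\gamma_{\rm rep}\min_{Q^\top Q=I}\mathbb E|\phi(Y)-QY|^2 .$$

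*Proof of Proposition 1.* Put $\phi=h\circ g$ and $C=AZ+BU$. In part 1, $Z$ and $Z^+$ are standard Gaussian under the pooled law. Since $\Xi$ is independent of $(Z,U)$, characteristic functions give $C\sim\mathcal N(0,R)$. Every predictor is a function of $(Z,U)$, so $\mathcal L\ge d-\mathbb E|\mathbb E[\phi(Z^+)\mid C]|^2$. Apply the lemma and $\nu=d-\operatorname{tr}R$. The true state and dynamics attain loss $\nu$.

Part 2 follows the score argument of Klindt et al. (2026). Suppose an affine $\phi$ is optimal. Whitening makes it linear and invertible, so change state coordinates to make it the identity. Its loss is at least $\mathbb E|\Xi|^2$.

Let $\mu$ be the pooled state density and $m(y)=\mathbb E[\Xi\mid Z^+=y]$. Let $\psi$ be $m$ minus its $L^2(\mu)$ projection onto the affine functions. The encoder

$$\phi_\epsilon(z)=(I+\epsilon^2\operatorname{Cov}\psi)^{-1/2}\big(z-\epsilon\psi(z)\big)$$

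is centered and whitened. With the true affine predictor, its residual is $\Xi-\epsilon\psi(Z^+)+\epsilon A\psi(Z)+O_{L^2}(\epsilon^2)$. Its loss is therefore $\mathbb E|\Xi|^2-2\epsilon\mathbb E|\psi|^2+O(\epsilon^2)$, and optimality forces $\psi=0$.

Differentiating the Gaussian convolution gives $m=-\operatorname{Cov}(\Xi)\nabla\log\mu$. Since $m$ is affine, $\mu$ is Gaussian. But a mixture of centered Gaussians with different covariances has positive excess kurtosis in some direction, a contradiction. □

## B GEOMETRY OF NEUTRAL EXCITATION

The first lemma is due to Terpstra (1939) and Calderón (1973). We include a proof for completeness.

**Lemma 8** (Quadratic matrix polynomials)**.** *Let $P_0,P_1,P_2$ be real symmetric, with $s^2P_2-sP_1+P_0\succeq0$ for every real $s$. Then some real $X$ satisfies $X+X^\top=P_1$ and $\left(\begin{smallmatrix}P_2&X^\top\\X&P_0\end{smallmatrix}\right)\succeq0$.*

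*Proof.* The form $\mathcal P=\left(\begin{smallmatrix}P_2&P_1/2\\P_1/2&P_0\end{smallmatrix}\right)$ is nonnegative on every vector $(ax,bx)$ with $a,b\in\mathbb R$. We must show that $\mathcal P$ lies in the sum of the positive semidefinite cone and the subspace of matrices $\left(\begin{smallmatrix}0&J^\top\\J&0\end{smallmatrix}\right)$ with $J$ skew. The sum is closed, since the subspace meets the cone only at zero.

If $\mathcal P$ is outside it, separation gives $Y\succeq0$ with symmetric block $Y_{12}$ and $\operatorname{tr}(Y\mathcal P)<0$. Adding a small multiple of the identity makes $Y\succ0$. Simultaneous diagonalization gives a basis $(x_i)$ and real $b_i$ with $Y_{11}=\sum x_ix_i^\top$ and $Y_{12}=\sum b_ix_ix_i^\top$. Then

$$Y=\sum_i\binom{x_i}{b_ix_i}\binom{x_i}{b_ix_i}^{\!\top}+\operatorname{diag}\big(0,\ Y_{22}-Y_{12}Y_{11}^{-1}Y_{12}\big).$$

Every term has nonnegative inner product with $\mathcal P$, a contradiction. □

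*Proof of Theorem 2.* Put $P_1=BKA^\top+AK^\top B^\top$. For jointly Gaussian scalars, $\operatorname{Var}(b\mid a)=\min_s\operatorname{Var}(b-sa)$. The second condition in (3) therefore says

$$B\Omega B^\top\preceq\operatorname{Cov}(BU-sAZ)=s^2AA^\top-sP_1+B\Sigma_UB^\top\quad\text{for all real }s.\tag{5}$$

Under a neutral policy this covariance is unchanged, because $\Delta\in\mathcal K$. It also equals $B\Sigma'B^\top+(BK'-sA)(BK'-sA)^\top$. Together with $\Sigma'\preceq\Sigma_U$, this proves necessity.

Conversely, put $\Lambda=\Sigma_U-\Omega\succeq0$. By (5), Lemma 8 applies with $P_2=AA^\top$ and $P_0=B\Lambda B^\top$. Positivity of the block matrix gives $|y^\top Xx|\le|\Lambda^{1/2}B^\top y|\,|A^\top x|$ for all $x,y$. Hence $X=B\Lambda^{1/2}C_0A^\top$ for some $C_0\in\mathbb R^{p\times d}$ with $\|C_0\|\le1$.

Set $K'=\Lambda^{1/2}C_0$. The identity $X+X^\top=P_1$ says that $K'-K\in\mathcal K$. Also $\Sigma_U-K'K'^\top\succeq\Sigma_U-\Lambda=\Omega$. Policy (2) attains $\Omega$. □

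**Lemma 9** (A skew Riccati inequality)**.** *Let $G$ be square, $\Sigma,\Omega$ symmetric and $N\succ0$. Some skew $J$ satisfies*

$$\Sigma(J):=\Sigma+GJ-JG^\top-JNJ^\top\succeq\Omega$$

*if and only if $\Sigma+(G-sI)N^{-1}(G-sI)^\top\succeq\Omega$ for every real $s$.*

*Proof.* Write $G_s=G-sI$. For skew $J$, expansion gives

$$\Sigma(J)=\Sigma+G_sN^{-1}G_s^\top-(G_sN^{-1}+J)N(G_sN^{-1}+J)^\top,\tag{6}$$

which proves necessity. For sufficiency, apply Lemma 8 with

$$P_2=N^{-1},\qquad P_1=GN^{-1}+N^{-1}G^\top,\qquad P_0=\Sigma-\Omega+GN^{-1}G^\top .$$

Then $J=X-GN^{-1}$ is skew. The Schur complement $P_0-XNX^\top\succeq0$ equals $\Sigma(J)-\Omega$, by (6) at $s=0$. □

*Proof of Theorem 3.* Since $A$ is invertible, $\Delta\in\mathcal K$ means that $L\Delta$ is skew. Multiplying $L\Delta=-\Delta^\top L^\top$ by a left inverse of $L$ shows that $\Delta=JL^\top$ for some $J$. By injectivity, $LJL^\top$ is skew exactly when $J$ is. With $N=L^\top L$, equation (1) becomes

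$$\Gamma_\Delta=\Sigma+GJ-JG^\top,\qquad \Sigma_\Delta=\Sigma(J).$$

Lemma 9 proves the criterion in part 1. For (4), take $\Omega=\lambda I$ and $\Omega=ee^\top/c$, and use that $ee^\top\preceq c\Lambda$ exactly when $\ell(\Lambda,e)\le c$. The minimum over $s$ exists because $\lambda_{\min}\Pi(s)\to\infty$ as $|s|\to\infty$.

For part 2, $S^\star$ is $G$-invariant and contains both $S$ and $\mathcal E_{\rm nr}(G)$. Thus $(S^\star)^\perp\subset S^\perp$ is $G^\top$-invariant, and $G^\top$ has real spectrum on it. Choose a basis with $G^\top v_i\in s_iv_i+\operatorname{span}(v_j:j<i)$.

Suppose $\Sigma(J)\succeq0$ and $Jv_j=0$ for $j<i$. Skewness gives $v_i^\top GJv_i=0$, so

$$0\le v_i^\top\Sigma(J)v_i=-|LJv_i|^2 .$$

By induction, every $Jv_i$ vanishes. Hence $\mathbb E(v_i^\top W)^2=v_i^\top\Gamma_\Delta v_i=0$, and $W\in S^\star$.

For attainment, assume $S^\star\ne\{0\}$, since otherwise the behavior policy suffices. Let the columns of $O$ be an orthonormal basis of $S^\star$. Write $G_1,\Sigma_1,N_1$ for $O^\top GO,\ O^\top\Sigma O,\ O^\top NO$. Since $GO=OG_1$,

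$$\Sigma(OJ_1O^\top)=O\big(\Sigma_1+G_1J_1-J_1G_1^\top-J_1N_1J_1^\top\big)O^\top .$$

Suppose $y$ is a null vector of $\Sigma_1+(G_1-sI)N_1^{-1}(G_1-sI)^\top$. Then $Oy$ is orthogonal to $S$ and to $(G-sI)S^\star$. It is therefore orthogonal to every $G^jS$. It is also orthogonal to $\mathcal E_{\rm nr}(G)$, on which $G-sI$ is invertible. So $y=0$.

The smallest eigenvalue of this matrix is thus positive, continuous in $s$, and tends to infinity with $|s|$. It has a lower bound $\lambda>0$. Lemma 9 with $\Omega=\lambda I$ supplies the required $J_1$. □

## C THE OBSTRUCTION TO FULL COVERAGE

The symmetric matrices with diagonal blocks $I_d,\Sigma_U$ and $[A\ B]\mathcal J[A\ B]^\top=R$ form the affine space

$$\mathcal J_\Delta=\begin{pmatrix}I_d&(K+\Delta)^\top\\K+\Delta&\Sigma_U\end{pmatrix},\qquad\Delta\in\mathcal K .$$

The Schur complement of $I_d$ is $\Sigma_\Delta$. The plant is free exactly when this space contains a positive definite matrix.

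**Lemma 10** (Certificate)**.** *The plant is not free if and only if there are a nonzero $H\succeq0$ and a symmetric $X$ with $H\Sigma=0$ and $HK=-B^\top XA$. In that case, quadratic forms $q_1,q_2,q_3$ satisfy*

$$(u-Kz)^\top H(u-Kz)=q_1(z)+q_2(u)+q_3(Az+Bu).\tag{7}$$

*Proof.* Given $H$ and $X$, take $q_3(y)=y^\top Xy$. The terms bilinear in $(z,u)$ then agree, which gives (7). The right side has the same mean under every neutral policy. Under the behavior policy that mean is $\operatorname{tr}(H\Sigma)=0$. Thus $\operatorname{tr}(H\Sigma_\Delta)\le\operatorname{tr}(H\Gamma_\Delta)=0$, and $\Sigma_\Delta$ is singular.

Conversely, suppose the affine space misses the positive definite cone. Separation gives a nonzero $Y\succeq0$ such that $\operatorname{tr}(Y\mathcal J_\Delta)$ is constant on $\mathcal K$ and nonpositive. Since $\mathcal J_0\succeq0$, we get $\mathcal J_0Y=0$. The kernel of $\mathcal J_0$ is $\{(-K^\top v,v):v\in S^\perp\}$. Hence $Y=[-K\ \ I]^\top H[-K\ \ I]$, with $0\ne H\succeq0$ and $H\Sigma=0$.

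Constancy places $Y$ in the span of the constraints defining the affine space. It is therefore a block diagonal matrix plus $[A\ B]^\top X[A\ B]$ for a symmetric $X$. Comparing off-diagonal blocks gives $HK=-B^\top XA$. □

*Proof of Theorem 4.* (1 ⇒ 2.) Under a stationary policy, $\mathbb Eq_3(AZ+BU)=\mathbb Eq_3(Z)-\mathbb Eq_3(\Xi)$. By (7), the cost $(q_1+q_3)(z)+q_2(u)$ has mean $\mathbb EW^\top HW$ plus a constant. The behavior policy minimizes it, and adding full-rank action noise increases it.

(2 ⇒ 1.) Stationary second-moment matrices satisfy the affine equation $\mathcal J_{ZZ}=[A\ B]\mathcal J[A\ B]^\top+Q_\xi$. Each positive definite solution is realized by drawing $U$ given $Z$ from $\mathcal N(0,\mathcal J)$. Suppose a neutral $\mathcal J_+\succ0$ exists. It has the minimal cost. If a stationary $\mathcal J'$ has larger cost, then $\mathcal J_++\epsilon(\mathcal J_+-\mathcal J')$ is realizable for small $\epsilon>0$ and has smaller cost, a contradiction.

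(1 ⇒ 3.) A certificate makes $HG=-B^\top XB$ symmetric, so $G^\top H=HG$. Thus $G^\top$ preserves $\operatorname{range}H\subset S^\perp$. It is self-adjoint there for the inner product $\langle Hx,Hy\rangle=x^\top Hy$, and so has a real eigenvector there.

(3 ⇒ 1.) Put $H=vv^\top$ and $w=A^{-\top}K^\top v$, so that $B^\top w=sv$. If $w=0$, take $X=0$. Otherwise, $v=B^\top w'$ for some $w'$. This is automatic for injective $B$, while for surjective $B$ we have $s\ne0$ and can take $w'=w/s$. The matrix

$$X=sw'w'^\top-w'w^\top-ww'^\top$$

satisfies $B^\top X=-vw^\top$. Hence $-B^\top XA=vv^\top K=HK$. □

*Proof of Corollary 5.* Part 1 follows from $\Sigma'\preceq\Sigma_U$. For the rest, note that almost every member is regular, since $\det A_T$ and some maximal minor of $B_T$ are nonzero polynomials in $T$.

For a regular member, $\det M=\det A\,\det(I+G)$ and $MA^{-1}B=B(I+G)$. Therefore $KM^{-1}B=I-(I+G)^{-1}$, which has the same real left eigenvectors as $G$. Writing $v=Vy$ in Theorem 4, the member is not free exactly when

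$$y^\top F_\perp B_S=0,\qquad y^\top F_\perp T=sy^\top\tag{8}$$

for some $y\ne0$ and real $s$. If $\Sigma_U\succ0$, then $V^\top K$ has full row rank, so $T\mapsto F_\perp T$ is onto $\mathbb R^{q\times q}$. Part 3 follows.

For part 2, choose a nonzero column $c$ of $F_\perp B_S$. Condition (8) forces $\det[c,Xc,\dots,X^{q-1}c]=0$ at $X=F_\perp T$. This polynomial in $X$ is nonzero, as a cyclic shift of a basis containing $c$ shows. So (8) holds only on a null set. □

## D ADAPTIVE EXPLORATION

### D.1 A Smooth Target

**Lemma 11.** *The set $\mathcal T$ is open. There is a smooth map $T\mapsto\Delta^\circ(T)\in\mathcal K_T$ on it with $\Sigma_{\Delta^\circ}\succ0$ and $f(\Delta^\circ)\le\mathfrak c(T)+\eta$.*

*Proof.* Put $\tau=\eta/(d+p)$. Minimize $f(\Delta)-\tau\log\det\mathcal J_\Delta$ over $\Delta\in\mathcal K_T$ with $\mathcal J_\Delta\succ0$. The domain is nonempty, bounded and convex. The objective is smooth, has positive definite Hessian, and diverges at the boundary. It has a unique minimizer $\Delta^\circ$.

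On regular plants, $\dim\mathcal K_T$ equals $\binom p2$ if $p\le d$, and $\binom d2+(p-d)d$ otherwise. So $\mathcal K_T$ locally has a basis that is smooth in $T$. The implicit function theorem gives openness and smoothness. For every $\Delta\in\mathcal K_T$ with $\mathcal J_\Delta\succeq0$, convexity and the first-order condition give

$$f(\Delta)-f(\Delta^\circ)\ge\tau\operatorname{tr}\big(\mathcal J_{\Delta^\circ}^{-1}\mathcal J_\Delta\big)-\tau(d+p)\ge-\eta.\qquad\square$$

### D.2 The Procedure

We track the moments $m_t=(W_tZ_t^\top,W_tW_t^\top)$. Their target is $\theta^\circ(T)=(\Delta^\circ,\Gamma_{\Delta^\circ})$.

A linear policy $\pi=(\Delta,\Omega)$ plays $W_t=\Delta Z_t+\Omega^{1/2}\epsilon_t$, with independent standard Gaussian $\epsilon_t$. When it is stabilizing, let $\Psi(\pi,T)$ be the stationary mean of $m_t$. In the other direction, given $\theta=(C,\Gamma)$, let $P(\theta,T)$ solve

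$$P=MPM^\top+B_TCM^\top+MC^\top B_T^\top+B_T\Gamma B_T^\top+Q_\xi.\tag{9}$$

The solution is unique and affine in $\theta$, since $\|M\|<1$. When $P\succ0$, set $\pi(\theta,T)=(CP^{-1},\ \Gamma-CP^{-1}C^\top)$.

At $\theta=\theta^\circ(T)$, we have $P=I_d$, the closed loop is a strict contraction, and the noise covariance is positive definite. Near such a point, the maps above are smooth. Equation (9) is then the Lyapunov equation of $\pi(\theta,T)$, so

$$\Psi(\pi(\theta,T),T)=\theta.\tag{10}$$

Play $W_t=\epsilon_t$ for $t=0,1$, and set $\widetilde T_1=0$. Epoch $k\ge1$ is $I_k=\{2^k,\dots,2^{k+1}-1\}$. It proceeds as follows.

1. With $\bar m_k=2^{-k}\sum_{t<2^k}m_t$, set
$$\theta_k=\theta^\circ(\widetilde T_k)+\lambda_k\big(\theta^\circ(\widetilde T_k)-\bar m_k\big),$$
where $\lambda_k$ is the largest number in $[0,1]$ for which the second term has norm at most $1/k$.
2. Set $\pi_k=(\Delta_k,\Omega_k)=\pi(\theta_k,\widetilde T_k)$. If this is undefined, or violates $\|\Delta_k\|\le k$ or $k^{-1}I\preceq\Omega_k\preceq kI$, use $\pi_k=(0,I)$.
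3. For $t\in I_k$, play $W_t=\Delta_kZ_t\mathbf 1\{|Z_t|\le k\}+\Omega_k^{1/2}\epsilon_t$.
4. Compute the pilot $\widetilde T_{k+1}=2^{-k}\sum_{t\in I_k}y_t\epsilon_t^\top\Omega_k^{-1/2}V$.

The reported estimator is $\widehat T_n=\big(\sum_{t<n}y_tx_t^\top\big)X_n^{-1}$, where $X_n=I_q+\sum_{t<n}x_tx_t^\top$.

### D.3 Proof of Theorem 6

Fix $T\in\mathcal T$. Write $\theta_\star=\theta^\circ(T)=(\Delta_\star,\Gamma_\star)$, $\pi_\star=\pi(\theta_\star,T)$ and $u_k=\widetilde T_k-T$. Let $\mathcal F_t$ be the history through $Z_t$, before $\epsilon_t$ is drawn. All constants below come from local bounds on smooth maps, and are uniform on compact subsets of $\mathcal T$.

Write $Y=O_*(b)$ if $\|Y\|_{L^a}\le C_ab$ for every finite $a$. Call events indexed by $k$ *negligible* if their probability is $O(2^{-ak})$ for every $a$. We use two standard facts.

- By Burkholder's inequality, a sum of $j$ martingale differences that are uniformly $O_*(b)$ is $O_*(b\sqrt j)$.
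- By Cauchy–Schwarz, an $O_*(2^{ck})$ variable supported on a negligible event is $O_*(2^{-k})$, for any fixed $c$.

**Step 1. Preliminary bounds.** In epoch $k$, $|W_t|\le k^2+\sqrt k\,|\epsilon_t|$. Since $Z_{t+1}=MZ_t+B_TW_t+\xi_t$ and $\|M\|<1$, both $Z_t$ and $W_t$ are $O_*(k^2)$ for $t\le2^{k+1}$. Also

$$\mathbb E\big[y_t\epsilon_t^\top\Omega_k^{-1/2}V\mid\mathcal F_t\big]=TV^\top V=T .$$

Hence, for $k\ge2$,

$$\mathbb Eu_k=0,\qquad u_k=O_*(k^32^{-k/2}).$$

The event $\mathcal G_k=\{|u_k|\le1/k\}$ therefore has negligible complement. Finitely many initial epochs contribute only constants, so assume from now on that $k$ is large.

**Step 2. Localization.** On $\mathcal G_k$, both $\theta_k-\theta_\star$ and $\pi(\theta_k,\widetilde T_k)-\pi_\star$ are $O(1/k)$. The fallback is not used, and $\Delta_k,\Omega_k,\Omega_k^{-1}$ are bounded. Moreover, $\|M\|$ and $\|M+B_T\Delta_k\|$ are at most a fixed $\beta<1$.

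On $\mathcal G_{k-1}\cap\mathcal G_k$, each $t\in I_k$ thus satisfies

$$|Z_t|\le\beta^{2^{k-1}}|Z_{2^{k-1}}|+\sum_{j<t}\beta^{t-1-j}\big(C|\epsilon_j|+|\xi_j|\big).$$

The first term is $O_*(k^2\beta^{2^{k-1}})$, and the sum is sub-Gaussian uniformly in $t$. It follows that $Z_t$, $W_t$ and $\Omega_k^{-1/2}$ are $O_*(1)$. A union bound of order $2^ke^{-ck^2}$ shows that the event $\max_{t\in I_k}|Z_t|>k$ is negligible. Repeating the martingale bound of Step 1 gives $u_k=O_*(2^{-k/2})$.

**Step 3. Sums within an epoch.** Let $\pi_k'=(\Delta',\Omega')$ equal $\pi_k$ on $\mathcal G_k$, and $\pi_\star$ elsewhere. Put $\Psi_k=\Psi(\pi_k',T)$. Run $\pi_k'$ without truncation from $Z_{2^k}$, with the same noises. The resulting process $(Z'_t,W'_t,m'_t)$ is $O_*(1)$. It agrees with the actual process on $I_k$ outside a negligible event.

Let $M'=M+B_T\Delta'$, let $P'$ be the stationary state covariance, and put $Y_t=Z_t'Z_t'^\top-P'$. Then $Y_{t+1}=M'Y_tM'^\top+d_t$, with martingale differences $d_t=O_*(1)$. Summing over $t_0\le t<t_1$ gives

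$$\sum Y_t-M'\Big(\sum Y_t\Big)M'^\top=Y_{t_0}-Y_{t_1}+\sum d_t .$$

The operator on the left is $\mathcal F_{2^k}$-measurable, and its inverse has norm at most $(1-\beta^2)^{-1}$. Also $\mathbb E[m_t'\mid\mathcal F_t]-\Psi_k=(\Delta'Y_t,\Delta'Y_t\Delta'^\top)$. Consequently, for $0\le j\le2^k$,

$$\sum_{t=2^k}^{2^k+j-1}m_t=j\Psi_k+\mathcal M_{k,j}+O_*(1),\qquad \mathbb E\mathcal M_{k,j}=0,\quad \mathcal M_{k,j}=O_*(2^{k/2}).\tag{11}$$

**Step 4. Cancellation across epochs.** Put $e_k=\bar m_k-\theta_\star$. By (11),

$$e_{k+1}=\tfrac12e_k+\tfrac12(\Psi_k-\theta_\star)+2^{-k-1}\mathcal M_{k,2^k}+O_*(2^{-k}).\tag{12}$$

By (10), the smooth map $(\theta,T')\mapsto\Psi(\pi(\theta,T'),T)-\theta$ vanishes when $T'=T$. Taylor's theorem gives deterministic linear maps $\Lambda_1,\Lambda_2$ such that, on $\mathcal G_k$,

$$\Psi_k=\theta_k+\Lambda_1u_k+O\big(|u_k|^2+|u_k||\theta_k-\theta_\star|\big),\qquad \theta^\circ(\widetilde T_k)=\theta_\star+\Lambda_2u_k+O(|u_k|^2).\tag{13}$$

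In particular, $\Psi_k-\theta_\star=-\lambda_ke_k+O(|u_k|)$ on $\mathcal G_k$. Equation (12) then gives $|e_{k+1}|\le\frac12|e_k|+O_*(2^{-k/2})$. Since $1/2<2^{-1/2}$, iteration yields $e_k=O_*(2^{-k/2})$.

Thus $\lambda_k=1$ outside a negligible event. Substituting this and the bound on $e_k$ into (13) gives

$$\Psi_k-\theta_\star=-e_k+(\Lambda_1+2\Lambda_2)u_k+O_*(2^{-k}).\tag{14}$$

The term $e_k$ now cancels in (12). Because $\mathbb Eu_k=0$, we obtain $\mathbb Ee_{k+1}=O(2^{-k})$. Equation (14) then gives

$$\Psi_k-\theta_\star=O_*(2^{-k/2}),\qquad \mathbb E(\Psi_k-\theta_\star)=O(2^{-k}).\tag{15}$$

For $n=2^k+j$, combine the bounds on $e_k$ with (11) and (15):

$$\sum_{t<n}(m_t-\theta_\star)=O_*(\sqrt n),\qquad \mathbb E\sum_{t<n}(m_t-\theta_\star)=O(1).\tag{16}$$

**Step 5. Quadratic costs.** The matrix $\mathbb EZ_{t+1}Z_{t+1}^\top$ is the right side of (9) evaluated at $P=\mathbb EZ_tZ_t^\top$ and $\theta=\mathbb Em_t$. Subtract (9) at $(I_d,\theta_\star)$ and sum over $t<n$. By (16), the matrix $D=\sum_{t<n}(\mathbb EZ_tZ_t^\top-I_d)$ satisfies $D-MDM^\top=O(1)$. Hence $D=O(1)$. Expanding $U_t=KZ_t+W_t$ and using (16) again bounds the action term of $\mathcal D_n$. This proves part 1.

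**Step 6. Estimation.** Put $\Gamma_V=V^\top\Gamma_\star V\succ0$. By (16), $X_n/n=\Gamma_V+O_*(n^{-1/2})$. So $X_n/n\succeq\Gamma_V/2$ outside a negligible event, while $\|X_n^{-1}\|\le1$ always. It follows that $nX_n^{-1}=\Gamma_V^{-1}+O_*(n^{-1/2})$. Therefore

$$\widehat T_n-T=\Big(\sum_{t<n}\xi_tx_t^\top-T\Big)X_n^{-1}=\frac1n\sum_{t<n}\xi_tx_t^\top\Gamma_V^{-1}+O_*(1/n).$$

Orthogonality of martingale differences gives $n\mathbb E|\widehat T_n-T|^2\to\nu\operatorname{tr}\Gamma_V^{-1}=f(\Delta_\star)$. Lemma 11 proves part 2.

**Step 7. Bounded costs.** Under $\pi_k'$, the stationary state and action laws are centered Gaussians. By (9), their covariances are affine in $\Psi_k$. At $\theta_\star$ they equal the positive definite matrices $I_d$ and $\Sigma_U$. A nonsingular Gaussian density is twice continuously differentiable in its covariance as an element of $L^1$. By (15), the expected stationary cost is therefore within $O(2^{-k})$ of the behavior cost, uniformly over $|c_1|,|c_2|\le1$.

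After $j\ge1$ steps of $\pi_k'$, two starting points $z,z'$ give Gaussian laws with a common covariance at least $Q_\xi$. Their means differ by at most $\beta^j|z-z'|$. Given $\mathcal F_{2^k}$, the law of the state and action at step $j$ is thus within $C\beta^j(1+|Z_{2^k}|)$ of stationarity in total variation.

The stationary error, the transient and the negligible event of Step 3 each contribute $O(1)$ per epoch. There are $O(\log n)$ epochs, which proves part 3. □

## E LOWER BOUNDS

*Proof of Theorem 7.* The policy's kernels do not depend on $T$. The likelihood is therefore proportional to the product of the $\mathcal N(0,Q_\xi)$ densities at $y_t-Tx_t$, and its Fisher information is $\big(\sum_{t<n}\mathbb E_Tx_tx_t^\top\big)\otimes Q_\xi^{-1}$.

*Part 1.* Take a smooth prior supported in the ball of radius $\delta$ about $T$, inside $\mathcal O$, with finite information matrix $\mathcal I_\delta$. Let $\mathcal J_{n,\delta}$ be the second-moment matrix of $(Z_t,U_t)$, averaged over $t<n$ and over the prior. Put $\Gamma_V(\mathcal J)=V^\top[-K\ \ I]\mathcal J[-K\ \ I]^\top V$.

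The van Trees inequality bounds the Bayes error matrix below by the inverse of the sum of the averaged Fisher information and the prior information (Gill & Levit, 1995). Hence

$$n\sup_{T'\in\mathcal O}\mathbb E_{T'}|\widehat T_n-T'|^2\ge\operatorname{tr}\big[\big(\Gamma_V(\mathcal J_{n,\delta})\otimes Q_\xi^{-1}+\mathcal I_\delta/n\big)^{-1}\big].$$

By hypothesis, the diagonal blocks of $\mathcal J_{n,\delta}\succeq0$ tend to $I_d$ and $\Sigma_U$. The dynamics and the same hypothesis give $[A_T\ B_T]\mathcal J_{n,\delta}[A_T\ B_T]^\top=R+O(\delta)+o(1)$.

Take a subsequential limit in $n$ along a sequence realizing the lower limit of the risk, and then a subsequential limit as $\delta\to0$. The result is some $\mathcal J_\Delta\succeq0$ with $\Delta\in\mathcal K_T$, and $\Gamma_V(\mathcal J_\Delta)=V^\top\Gamma_\Delta V$. The trace of the inverse is lower semicontinuous, so the lower limit is at least $f(\Delta)\ge\mathfrak c(T)$.

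*Part 2.* Assume $\mathcal D_n(T)<\infty$, since otherwise there is nothing to prove. Take a certificate $H$ from Lemma 10 and a unit top eigenvector $v\in S^\perp$. Sum (7) along the trajectory and subtract its behavior mean, which is zero. Using $\mathbb Eq_3(AZ_t+BU_t)=\mathbb Eq_3(Z_{t+1})-\mathbb Eq_3(\Xi)$, we get

$$\sum_{t<n}\mathbb E_T(v^\top W_t)^2\le C\,\mathcal D_n(T).$$

For a unit vector $a$, let $T'=T+\delta\,av^\top V$, so that $|T'-T|=\delta$. The chain rule gives

$$\mathrm{KL}(\mathbb P_T\,\|\,\mathbb P_{T'})=\tfrac12\delta^2\,a^\top Q_\xi^{-1}a\sum_{t<n}\mathbb E_T(v^\top W_t)^2\le C'\delta^2\mathcal D_n(T),$$

where we may take $C'\ge1$. Choose $\delta^2=1/\{2C'(1+\mathcal D_n(T))\}$. Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two parameters, the error is then at least $\delta/2$ with probability at least $1/4$. The risk there is at least $\delta^2/16$.

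*Part 3.* Suppose inductively that $x_j=0$ almost surely for $j<t$. The law of $(Z_t,W_t)$ then does not depend on $T$. Thus

$$\mathbb E_T|Z_{t+1}|^2=\mathbb E|MZ_t+B_SW_t+Tx_t|^2+\nu$$

is a polynomial in $T$ with quadratic part $\mathbb E|Tx_t|^2$. It equals $d$ on an open set, so the quadratic part vanishes. Hence $x_t=0$ almost surely. □
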